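# A SHORT PROOF OF THE ERROR BOUNDS FOR THE NUMERICAL PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Xiu bounded the root mean square error of a particle filter with numerically integrated dynamics in terms of discretization and sampling errors. We give a short, self-contained proof of their two global bounds under their hypotheses. In the first bound the local error is understood, as in their proof, to be an estimate valid for every ensemble. Their Lipschitz hypothesis forces the likelihoods to be constant unless the test function is constant, so we also prove an estimate without it, from one variance inequality and one algebraic identity. This estimate holds for bounded, positive, continuous likelihoods and bounded continuous test functions. It extends to their class of unbounded test functions if the output is clipped to an interval containing the true value. Examples show that neither our reading of the local error nor the clipping can be dropped.

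*Mathematics Subject Classification.* Primary: 65C35; Secondary: 65C05.

*Key words and phrases.* Bayesian filter, data assimilation, particle filter, discretization error.

## 1. Introduction.

Data assimilation estimates the state of a dynamical system from a model and noisy observations. The Bayesian filter solves this problem exactly but can rarely be computed. The particle filter (PF) [6] approximates it by $M$ random particles, which are repeatedly advanced, weighted and resampled. When the particles are advanced by a numerical scheme, one obtains the numerical particle filter (NPF).

For bounded test functions, the sampling error of PF is known to be of order $M^{-1/2}$ [1, 4]. The shortest proof we know is the one in [9, 10]. It introduces a metric on random measures, proves separate lemmas for sampling, prediction and Bayes' formula, and solves the resulting recursion. A second route, due to Del Moral [2] and developed in [4], uses an unbiased unnormalized particle measure and a martingale decomposition of its variance. Schweizer [11] gives an account that includes the passage back to the normalized measure. Hu, Schön and Ljung [8] treat unbounded test functions by modifying the algorithm.

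Han, Li and Xiu [7] included the discretization error in the analysis. Their main result is a pair of global error bounds [7, Theorems 4.5 and 4.7]. These rest on a local estimate, on the convergence theorem of [1], and on a Lipschitz hypothesis (A3). More recently, Erdogan, Lord and Miguez [5] combined a perturbation estimate for the discretized filter with a separate sampling estimate. Del Moral and Gerber [3] obtained time-uniform perturbation bounds under further conditions on the model.

In this paper we shorten the second route. We scale each likelihood to have supremum one, so that all unnormalized measures have mass at most one. A variance bound then reproduces itself under the law of total variance (Lemma 3.1), and the discretization error is just the bias. One identity converts this into an error estimate for the filter (Theorem 4.1). The argument needs no metric on random measures, no Lipschitz estimate for Bayes' formula, no martingale decomposition and no Gronwall inequality. The unnormalized measure, its unbiasedness and the idea of normalizing only at the end belong to [2, 4, 11]. We have not seen Lemma 3.1 in this form, although it can also be extracted from the decompositions in those works.

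Theorem 4.1 does not assume (A3). This matters because, for a nonconstant test function, the hypotheses of [7] force the likelihoods to be constant and the test function to be bounded. Under those hypotheses, both global bounds follow from one further short computation (Theorem 4.4).

Two statements of [7] are false as printed, and we prove corrected versions. In the first global bound, the local error must be an estimate valid for every ensemble, which is how the proof in [7] uses it. The local estimate [7, Theorem 4.4], stated without (A3), fails for unbounded test functions; we prove it for a clipped output.

Section 2 recalls the Bayesian filter and PF. Section 3 formulates NPF and proves the variance inequality. Section 4 derives the error bounds, and Section 5 gives the counterexamples and a sharpness example. No outside result on particle filters is used.

## 2. Formulations of PF.

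We write $\mu(f)=\int f\,d\mu$. For a Markov kernel $K$ we write $Kf(x)=\int f(y)K(x,dy)$ and $(\mu K)(f)=\mu(Kf)$. For a random variable $Y$, let $\|Y\|_2=(\mathbb E Y^2)^{1/2}$.

**2.1. State-space models.** The state at time $t_s=s\Delta T$ is a Markov chain $U_s\in\mathbb R^d$ with initial law $p_0$ and kernels $K_s$. Typically $K_s$ comes from solving a differential equation with random input over $[t_{s-1},t_s]$. The observations are fixed, and $\rho_s(u)$ is the likelihood of the observation at $t_s$ given $U_s=u$.

**2.2. Bayesian optimal filter.** Define the prediction and update maps by

$$
b_s\mu=\mu K_s,\qquad (a_s\mu)(f)=\frac{\mu(\rho_sf)}{\mu(\rho_s)} .
$$

The optimal filter is $p_s=a_sb_sp_{s-1}$, with normalizing constants $Z_s=p_{s-1}(K_s\rho_s)$.

**2.3. Particle filter.** PF starts from $M$ independent samples of $p_0$ and repeats two steps.

- *Prediction:* advance the particles independently by $K_s$, obtaining $X_s^1,\dots,X_s^M$.
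- *Update:* form $\hat\pi_s=a_s\big(\frac1M\sum_i\delta_{X_s^i}\big)$ and draw $M$ new particles independently from $\hat\pi_s$.

## 3. Numerical formulation of PF and unnormalized measures.

**3.1. Numerical formulation of PF.** A scheme with step $\Delta t$ defines kernels $\widetilde K_s$, maps $\widetilde b_s\mu=\mu\widetilde K_s$, and a chain $\widetilde U_s$ with initial law $p_0$. NPF is the algorithm above with $\widetilde K_s$ in place of $K_s$. From now on $X_s^i$ and $\hat\pi_s$ refer to NPF, and $\widetilde\pi_s^M$ is its empirical measure after resampling.

Fix $n\ge1$ and a test function $\varphi$. The *global error* is

$$
E_n=\|\widetilde\pi_n^M(\varphi)-p_n(\varphi)\|_2 .
$$

The *local error* $e_s$ is the same quantity for the single cycle from $t_{s-1}$ to $t_s$, started from $M$ independent samples of $p_{s-1}$.

We regard the last resampling as an extra cycle, with $\widetilde K_{n+1}$ the identity and $\rho_{n+1}=1$. Thus $\hat\pi_{n+1}=\widetilde\pi_n^M$. Put $\hat\pi_0=p_0$, and let $\mathcal F_s$ be generated by the $X_r^i$ with $1\le r\le s$. Combining each sampling with the following prediction, we have for $1\le s\le n+1$:

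$$
\text{given }\mathcal F_{s-1},\text{ the }X_s^i\text{ are independent with common law }\hat\pi_{s-1}\widetilde K_s. \tag{1}
$$

**3.2. Convergence of the unnormalized measures.** We use the assumptions of [7], for $1\le s\le n$.

**(A0)** $Z_s>\lambda>0$.

**(A1)** $\rho_s$ is continuous, bounded and strictly positive.

**(A2)** $\varphi$ is continuous and $\rho_s\varphi^2\le C_s<\infty$.

The transition densities also assumed in [7] are not needed. As there, set $\|\varphi\|=\max_{1\le s\le n}\{1,p_s(\varphi^2)^{1/2}\}$.

Let $\bar\rho_s=\sup\rho_s$ and $g_s=\rho_s/\bar\rho_s\in(0,1]$. Define

$$
\gamma_s(f)=\mathbb E\Big[f(U_s)\prod_{r=1}^s g_r(U_r)\Big],\qquad
\widetilde\gamma_s(f)=\mathbb E\Big[f(\widetilde U_s)\prod_{r=1}^s g_r(\widetilde U_r)\Big].
$$

The Markov property and the recursion for $p_s$ give

$$
\gamma_n=G_np_n,\quad G_n=\prod_{s=1}^n\frac{Z_s}{\bar\rho_s},\qquad\quad
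\widetilde\gamma_s(f)=\widetilde\gamma_{s-1}(Q_sf),\quad Q_sf=\widetilde K_s(g_sf).
$$

In particular $\widetilde\gamma_{n+1}=\widetilde\gamma_n$. We measure the discretization error by

$$
\beta_n=\max_{\psi\in\{1,\varphi\}}|\widetilde\gamma_n(\psi)-\gamma_n(\psi)| .
$$

This is a weak error of the scheme along one trajectory, and involves no particles. The integrands are bounded and continuous, since $|g_n\varphi|\le(g_n\varphi^2)^{1/2}$. Hence $\beta_n\to0$ whenever the numerical trajectory converges in law to the exact one. If the $g_s$ and $g_n\varphi$ are Lipschitz and $\mathbb E|\widetilde U_s-U_s|=O(\Delta t^q)$ for $s\le n$, then $\beta_n=O(\Delta t^q)$, because a product of bounded Lipschitz functions is Lipschitz.

The particle counterpart of $\widetilde\gamma_s$ is defined by $\nu_0=p_0$ and

$$
\nu_s=\frac{m_{s-1}}M\sum_{i=1}^M g_s(X_s^i)\,\delta_{X_s^i},\qquad m_s=\nu_s(1).
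$$

Then $\nu_s=m_s\hat\pi_s$ and $0<m_s\le1$.

**Lemma 3.1.** [Variance] *Assume (A1). If $0\le s\le n+1$ and $\widetilde\gamma_s(f^2)<\infty$, then*

$$
\|\nu_s(f)-\widetilde\gamma_s(f)\|_2^2\le\frac sM\,\widetilde\gamma_s(f^2).
$$

*Proof.* The case $s=0$ is trivial. Let $s\ge1$ and let $f$ be bounded. By (1), and since $m_{s-1}\le1$ and $g_s^2\le g_s$,

$$
\mathbb E[\nu_s(f)\mid\mathcal F_{s-1}]=\nu_{s-1}(Q_sf),\qquad
\operatorname{Var}[\nu_s(f)\mid\mathcal F_{s-1}]\le\frac1M\,\nu_{s-1}\big(Q_s(f^2)\big). \tag{2}
$$

Iterating the first relation gives $\mathbb E\,\nu_s(f)=\widetilde\gamma_s(f)$. Since $Q_s1\le1$, the Cauchy–Schwarz inequality gives $(Q_sf)^2\le Q_s(f^2)$. By the law of total variance and induction on $s$,

$$
\operatorname{Var}\nu_s(f)\le\frac{s-1}M\,\widetilde\gamma_{s-1}\big((Q_sf)^2\big)+\frac1M\,\widetilde\gamma_{s-1}\big(Q_s(f^2)\big)\le\frac sM\,\widetilde\gamma_s(f^2).
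$$

For unbounded $f$, truncate and apply Fatou's lemma. □

## 4. Numerical convergence rate.

**4.1. Error without a Lipschitz hypothesis.** Let $[x]_R$ be the point of $[-R,R]$ nearest to $x$.

**Theorem 4.1.** [Error estimate] *Assume (A0)–(A2), and let $R\ge|p_n(\varphi)|$. For every $M\ge1$,*

$$
\big\|[\widetilde\pi_n^M(\varphi)]_R-p_n(\varphi)\big\|_2\le
\frac{1+R}{G_n}\,\beta_n+\frac{\widetilde\gamma_n(\varphi^2)^{1/2}+R\,\widetilde\gamma_n(1)^{1/2}}{G_n}\sqrt{\frac{n+1}M}. \tag{3}
$$

*If $|\varphi|\le R$, no clipping occurs and the left side is $E_n$.*

*Proof.* Write $\nu=\nu_{n+1}$, $m=m_{n+1}$, $T=\widetilde\pi_n^M(\varphi)$, $\tau=p_n(\varphi)$ and $c=[T]_R$. Since $\nu(\varphi)=mT$ and $\gamma_n(\varphi)=G_n\tau$,

$$
G_n(c-\tau)+m(T-c)=(\nu-\gamma_n)(\varphi)-c\,(\nu-\gamma_n)(1).
$$

The number $c$ lies between $\tau$ and $T$, so the two terms on the left cannot have opposite signs. Therefore

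$$
G_n|c-\tau|\le|(\nu-\gamma_n)(\varphi)|+R\,|(\nu-\gamma_n)(1)| .
$$

Take $L^2$ norms. For $\psi\in\{1,\varphi\}$, Lemma 3.1 gives $\|(\nu-\gamma_n)(\psi)\|_2\le\beta_n+\big((n+1)\widetilde\gamma_n(\psi^2)/M\big)^{1/2}$. □

The constants in (3) satisfy

$$
\widetilde\gamma_n(1)\le1,\qquad \widetilde\gamma_n(\varphi^2)\le C_n/\bar\rho_n,\qquad G_n^{-1}\le\prod_{s=1}^n(\bar\rho_s/\lambda).
$$

For fixed $n$ and $R$, the error is thus $O(\beta_n+M^{-1/2})$, with no smallness condition on $\Delta t$. The choice $R=(C_n/\lambda)^{1/2}$ is always admissible, since $p_n(\varphi^2)\le C_n/Z_n$. Taking $R>|p_n(\varphi)|$ shows that the unclipped output converges in probability as $M\to\infty$ and $\beta_n\to0$, for every $\varphi$ satisfying (A2).

For comparison, suppose the dynamics are exact, $|\varphi|\le1$ and $\kappa\le\rho_s\le\kappa^{-1}$, as in [9]. Then $G_n\ge\kappa^{2n}$, and (3) gives $E_n\le2\kappa^{-n}\sqrt{(n+1)/M}$. The metric argument loses a factor $2\kappa^{-2}$ in each cycle.

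**4.2. Local error.** Put

$$
\epsilon_{\Delta t}=\max_{1\le s\le n}\ \max_{\psi\in\{\rho_s,\,\rho_s\varphi\}}\ \sup_x|\widetilde K_s\psi(x)-K_s\psi(x)| .
$$

In [7], $\epsilon_{\Delta t}$ bounds the effect of the scheme on the averages of $\rho_s$ and $\rho_s\varphi$ over an arbitrary ensemble. Placing all particles at $x$ and averaging over the model noise shows that our quantity is no larger.

**Corollary 4.2.** [Local error] *Assume (A0)–(A2), and let $R\ge|p_s(\varphi)|$. With the output clipped to $[-R,R]$, the local error of cycle $s$ is at most*

$$
\frac{R+1}\lambda\,\epsilon_{\Delta t}+\frac{\sqrt2\,\big(\sqrt{C_s\bar\rho_s}+R\bar\rho_s\big)}{\lambda\sqrt M}.
$$

*If $|\varphi|\le R$, this bounds $e_s$ itself.*

*Proof.* Apply Theorem 4.1 to one cycle with initial law $p_{s-1}$. For this cycle $G_1=Z_s/\bar\rho_s$ and $\beta_1\le\epsilon_{\Delta t}/\bar\rho_s$. □

For $R=\|\varphi\|$ this gives, for the clipped output, the bound

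$$
e:=\frac{\|\varphi\|+1}\lambda\,\epsilon_{\Delta t}+\frac{C^L\|\varphi\|}{\sqrt M} \tag{4}
$$

of [7, Theorem 4.4], where $C^L$ is a constant independent of $M$.

**4.3. Global error.** The global bounds of [7] use one more assumption.

**(A3)** For $1\le s\le n$, the maps $F=a_s,b_s,\widetilde b_s$ satisfy

$$
|(F\mu)(\varphi)-(F\mu')(\varphi)|\le L\,|\mu(\varphi)-\mu'(\varphi)|
$$

for all probability measures $\mu,\mu'$, with $L=\Lambda_s^a,\Lambda_s^b,\widetilde\Lambda_s^b$ respectively.

Set $\Lambda=\max_s\Lambda_s^a\Lambda_s^b$, $\widetilde\Lambda=\max_s\Lambda_s^a\widetilde\Lambda_s^b$ and $B=(C_1/\lambda)^{1/2}$.

**Lemma 4.3.** *Assume (A0)–(A3). If $\varphi$ is not constant, then every $\rho_s$ is constant and $|\varphi|\le B$.*

*Proof.* Let $\varphi(x)\ne\varphi(y)$. By continuity there is $w$ with $\varphi(w)=\frac12(\varphi(x)+\varphi(y))$. Applying (A3) to $\mu=\frac12(\delta_x+\delta_y)$ and $\mu'=\delta_w$ gives

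$$
0=(a_s\mu)(\varphi)-\varphi(w)=\frac{(\rho_s(x)-\rho_s(y))(\varphi(x)-\varphi(y))}{2(\rho_s(x)+\rho_s(y))}.
$$

So $\rho_s(x)=\rho_s(y)$ whenever $\varphi(x)\ne\varphi(y)$. At any other point, $\varphi$ differs from at least one of $\varphi(x),\varphi(y)$. Hence $\rho_s\equiv Z_s>\lambda$, and (A2) gives $|\varphi|\le B$. □

Thus Theorem 4.1 applies without clipping in every case covered by the global bounds of [7]. We now obtain those bounds in their original form.

**Theorem 4.4.** [Global error: first and second bounds] *Assume (A0)–(A3). Then*

$$
E_n\le\frac{\Lambda^n-1}{\Lambda-1}\Big(\frac{\epsilon_{\Delta t}}\lambda+\frac{2B}{\sqrt M}\Big),\qquad
E_n\le\sum_{s=1}^n\widetilde\Lambda^{\,n-s}\Big(e_s+\frac{2B}{\sqrt M}\Big), \tag{5}
$$

*where the quotient is read as $n$ if $\Lambda=1$.*

*Proof.* If $\varphi$ is constant, then $E_n=0$. Otherwise Lemma 4.3 gives $g_s=1$, so $a_s$ is the identity and each $\nu_s$ is a probability measure.

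Let $D_s=\|\nu_s(\varphi)-p_s(\varphi)\|_2$, so that $D_0=0$. By (2), $\nu_s(\varphi)$ is within $B/\sqrt M$ of $\nu_{s-1}(\widetilde K_s\varphi)$ in $L^2$. With $h_s=\widetilde K_s\varphi-K_s\varphi$,

$$
\begin{aligned}
\nu_{s-1}(\widetilde K_s\varphi)-p_s(\varphi)
&=(\nu_{s-1}-p_{s-1})(K_s\varphi)+\nu_{s-1}(h_s)\\
&=(\nu_{s-1}-p_{s-1})(\widetilde K_s\varphi)+p_{s-1}(h_s).
\end{aligned}
$$

Here $|h_s|\le\epsilon_{\Delta t}/\lambda$, because $\rho_s\equiv Z_s>\lambda$. Also $|p_{s-1}(h_s)|\le e_s$, because $p_{s-1}(h_s)$ is the mean of the one-cycle error whose $L^2$ norm is $e_s$. Hence (A3) gives

$$
D_s\le\min\big\{\Lambda D_{s-1}+\epsilon_{\Delta t}/\lambda,\ \ \widetilde\Lambda D_{s-1}+e_s\big\}+B/\sqrt M .
$$

Iterate either inequality. Finally, (2) with $s=n+1$ gives $E_n\le D_n+B/\sqrt M$. □

Since $\|\varphi\|\ge1$ and $\widetilde\Lambda^{\,n-s}\le\exp\{n(\widetilde\Lambda+1)\}$, the bounds (5) imply

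$$
E_n\le\frac{\Lambda^n-1}{\Lambda-1}\,e,\qquad
E_n\le\Big(E_0+\sum_{s=1}^ne_s'\Big)\exp\{C^Gt_n\}.
$$

Here $e$ is given by (4) with $C^L=2B$, $e_s'=e_s+2B\|\varphi\|/\sqrt M$, $C^G=(\widetilde\Lambda+1)/\Delta T$, and $E_0\ge0$ is the initial sampling error. These are the bounds of [7, Theorems 4.5 and 4.7], with the stated reading of $e$.

## 5. Examples.

All three examples are one-dimensional. The first two also satisfy the assumption on transition densities in [7].

**5.1. Clipping cannot be dropped.** Let $n=1$ and $p_0=\mathcal N(0,1)$. Let $K_1=\widetilde K_1$ add an independent $\mathcal N(0,1)$ variable. Take

$$
\varphi(u)=\exp(u^4),\qquad \rho_1(u)=(2\pi)^{-1/2}\exp(-\varphi(u)^2/2),
$$

which corresponds to observing $\varphi(U_1)$ in Gaussian noise. Then (A0)–(A2) hold and $\epsilon_{\Delta t}=0$.

The forecast particles are independent copies of $X\sim\mathcal N(0,2)$. If they all lie outside $[-r,r]$, the output is at least $\exp(r^4)$. Hence

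$$
\mathbb E\,\widetilde\pi_1^M(\varphi)\ge\exp(r^4)\,\mathbb P(|X|>r)^M\longrightarrow\infty\qquad(r\to\infty).
$$

So $e_1=E_1=\infty$ for every $M$. No finite bound on the unclipped error follows from (A0)–(A2) alone.

**5.2. The local error in the first bound.** The statement of [7, Theorem 4.5] sets $e=\max_se_s$, while its proof uses $e$ as a bound valid for every input ensemble. The literal statement fails.

Let $n=2$, $p_0=\delta_0$ and $\varphi=\cos$, with constant likelihoods. Let all kernels add centered Gaussian variables, with variances chosen so that

$$
K_s\varphi=\tfrac12\varphi,\qquad \widetilde K_s\varphi=(\tfrac12+sh)\varphi\qquad(s=1,2),
$$

where $0<h<\frac14$ may be arbitrarily small. Then (A0)–(A3) hold with $\Lambda=\frac12$. By Lemma 3.1 the sampling errors vanish as $M\to\infty$. Therefore $e_1\to h$ and $e_2\to h$, whereas

$$
E_2\to(\tfrac12+h)(\tfrac12+2h)-\tfrac14=(1+\Lambda)h+2h^2 .
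$$

Thus $E_2>(1+\Lambda)\max(e_1,e_2)$ for large $M$.

**5.3. Dependence on the number of cycles.** Let all kernels be the identity and all likelihoods constant, and let $\varphi$ be bounded with $p_0(\varphi)=0$. This is the classical Wright–Fisher model. Each sampling preserves $\mathbb E\,\nu_s(\varphi^2)$ and multiplies $\mathbb E[\nu_s(\varphi^2)-\nu_s(\varphi)^2]$ by $1-1/M$. Hence

$$
E_n^2=\big(1-(1-1/M)^{n+1}\big)\,p_0(\varphi^2).
$$

Letting $M\to\infty$ shows that the factor $s$ in Lemma 3.1 cannot be reduced. The formula also shows that additional assimilation cycles can increase the actual error, as suggested in [7].

## 6. Conclusion.

Once the likelihoods are scaled to be at most one, the discretization and sampling errors of NPF are the bias and the standard deviation of a single unnormalized measure. One induction and one identity then bound the error of the filter under (A0)–(A2), with clipping for unbounded test functions. Under (A3), the same conditional moment formulas give both global bounds of [7], with the local error in the first read as the uniform estimate (4).

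## REFERENCES

[1] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, *IEEE Trans. Signal Process.*, **50** (2002), 736–746.

[2] P. Del Moral, Nonlinear filtering: interacting particle solution, *Markov Process. Related Fields*, **2** (1996), 555–580.

[3] P. Del Moral and M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587, 2026.

[4] P. Del Moral and L. Miclo, Branching and interacting particle systems. Approximations of Feynman–Kac formulae with applications to non-linear filtering, *Séminaire de Probabilités*, **34** (2000), 1–145.

[5] U. Erdogan, G. J. Lord and J. Miguez, On a class of constrained particle filters for continuous-discrete state space models, arXiv:2604.21538, 2026.

[6] N. J. Gordon, D. J. Salmond and A. F. M. Smith, Novel approach to nonlinear/non-Gaussian Bayesian state estimation, *IEE Proc. F*, **140** (1993), 107–113.

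[7] X. Han, J. Li and D. Xiu, Error analysis for numerical formulation of particle filter, *Discrete Contin. Dyn. Syst. Ser. B*, **20** (2015), 1337–1354.

[8] X. Hu, T. B. Schön and L. Ljung, A basic convergence result for particle filtering, *IEEE Trans. Signal Process.*, **56** (2008), 1337–1348.

[9] K. J. H. Law, A. M. Stuart and K. C. Zygalakis, *Data Assimilation: A Mathematical Introduction*, Springer, 2015.

[10] P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, *Ann. Appl. Probab.*, **25** (2015), 2809–2866.

[11] N. Schweizer, Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators, arXiv:1204.2382, 2012.
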